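# Random planar max-cut as an arborescence problem, and fractal domain walls in the Gaussian spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum cuts in planar graphs, and with them ground states of two-dimensional Ising spin glasses, are usually computed by weighted matching. In this work, we consider independent random edge weights with symmetric unimodal densities, such as centred Gaussian or uniform weights. We give an exact correspondence between this model and a minimum-cost arborescence problem. It draws an instance on any planar graph with $n$ nodes, with the prescribed distribution and together with its maximum cut, in $O(n\log n)$ real-number operations. It also shows that a domain wall has the same law as a path in the arborescence. For identically distributed weights with a symmetric log-concave density, we deduce that domain walls are fractal: for some $\delta>0$, the wall across an $L\times L$ cylindrical grid has between $L^{1+\delta}$ and $L^{2-\delta}$ edges with probability tending to one.

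## 1 Introduction

The MAX-CUT problem with weights of both signs is equivalent to finding a ground state of an Ising spin glass. In this application one draws many instances at random and records statistics of their optimum solutions. The main object of study is the *domain wall*, the set of bonds whose status changes when periodic boundary conditions are replaced by antiperiodic ones.

For planar graphs the problem is polynomially solvable. Hadlock [1] treated nonnegative weights and Barahona [2] spin glasses. Shih, Wu, and Kuo [3] reached time $O(n^{3/2}\log n)$. Liers and Pardella [4] obtained this bound with a much smaller matching problem and solved random grids with millions of nodes. Instances can also be built around a known optimum [5], but such constructions change the distribution of the weights.

Domain walls have long been predicted to be fractal [6]. For Gaussian weights on an $L\times L$ grid, computations give a length of about $L^{1.27}$ and an energy of about $L^{-0.28}$ [7]. Much less has been proved. The standard bound on the variance of the energy is $O(L)$ [8]. Newman and Stein reduced the question of incongruent ground states to that of a single wall of positive density [9]. Their recent work [10] concerns the absence of space-filling excitations, a qualitative property. Chatterjee [11] proved lower bounds on the interfaces of the possibly disconnected droplets created by perturbing the weights. We know of no earlier power-law improvement of either trivial bound, $L$ or $L^2$, on the length of a domain wall.

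We prove three results for independent weights with symmetric unimodal densities.

1. Domain walls and their energies have the same law as paths and cost differences in a random arborescence problem (Theorem 1). A planar instance can be sampled together with its optimum cut in $O(n\log n)$ operations (Theorem 2). The method produces its own instance. It does not solve a given one.
2. The variance of the wall energy is bounded in terms of an effective resistance (Theorem 3). On the $L\times L$ cylinder with identically distributed weights of finite variance, it is bounded independently of $L$.
3. On that cylinder, if the common density is also log-concave, the wall length lies between $L^{1+\delta}$ and $L^{2-\delta}$ with probability tending to one (Theorem 5).

Weights $\pm1$ are not covered.

A relation to minimum spanning trees is known in the limit of extreme disorder [12, 13], whereas our correspondence is exact for Gaussian weights. It was suggested by Sebő's description of optimum joins through level sets of distances [14]. We use the contraction method of Chu, Liu, and Edmonds [15, 16], whose random version was studied by Ray and Sen [17]. Our use of cycle reversal and unit flows has a counterpart in Sabot's work on Dirichlet environments [18]. The geometric part adapts reflection arguments from percolation [19, 20] and the straight-run argument of Aizenman and Burchard [21].

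Section 2 fixes the notation. The algorithm is described in Section 3, proved correct in Section 4, and analysed in Section 5. Section 6 treats energies and Section 7 the geometry of walls.

## 2 Preliminaries

Negating the weights exchanges MAX-CUT and MIN-CUT, so we minimize. The empty cut is allowed.

Let $H=(V,E)$ be a finite connected multigraph with weights $w$. For $F\subseteq E$, let $\partial F$ be the set of nodes of odd degree in $F$. We call $F$ *Eulerian* if $\partial F=\emptyset$. Fix a root $r\in V$. An *$x$-join* is a set $F$ with $\partial F=\{r\}\triangle\{x\}$. Let $\mu(x)$ be the minimum weight of an $x$-join and $F_x$ a minimizer. For our random weights it is almost surely unique.

If $H$ is the dual of a connected plane graph $G$, its Eulerian sets are the cuts of $G$. Thus $F_r$ is a minimum cut, and the spin glass with couplings $w$ has ground-state energy $2\mu(r)-w(E)$. Negating the couplings along a dual path from $r$ to $x$ changes this energy to $2\mu(x)-w(E)$. The bonds satisfied in exactly one of the two ground states form the *domain wall* $F_r\triangle F_x$.

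A loop of $H$ lies in every $F_x$ or in none, according to its sign. We draw the weights of loops directly and assume from now on that there are no loops.

The weights are independent, each with an even density that is nonincreasing on $[0,\infty)$. By Khintchine's theorem [22, Section V.9], this is equivalent to $w_e$ being uniform on $[-R_e,R_e]$ for independent random *radii* $R_e>0$. For a standard Gaussian weight, $R_e$ is the length of a standard Gaussian vector in $\mathbb R^3$.

An edge $e=uv$ has two *ends*, $(e,u)$ and $(e,v)$, and two *arcs*, $u\to v$ and $v\to u$. An *arborescence rooted at $x$* is a spanning tree directed towards $x$. Given arc costs, $\mathrm{arb}(x)$ is its minimum cost.

## 3 The Algorithm

**Step 1: costs.** Draw the radii. Independently for each edge $e=uv$, draw $c(u\to v)$ uniformly from $[0,R_e]$ and put $c(v\to u)=R_e-c(u\to v)$.

**Step 2: contraction.** Initially every node is a *cluster*. A cluster $S\ne V$ *selects* the arc $u\to v$ leaving it that minimizes the reduced cost
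$$c(u\to v)-\sum_{K\subsetneq S,\ u\in K}y_K ,$$
where $K$ ranges over clusters. The minimum is called $y_S$. Whenever the arcs selected by some maximal clusters form a directed cycle, their union becomes a new cluster, with these clusters as its *children*. We stop when $V$ is a cluster.

Two cycles available at the same time are disjoint, and contracting one leaves the other available. The result is therefore independent of the order. Also $y_S\ge0$, since an arc leaving $S$ leaves one of its children.

There are three kinds of edges.

- A *double* edge has both arcs selected. It forms the whole cycle of a cluster with two children.
- A *cycle* edge has one arc selected. Cycles made of such edges are called *proper*.
- A *spare* edge has no arc selected.

Define *levels* and *depths* by
$$\lambda(S)=-\sum_{S\subseteq K\ne V}y_K,\qquad \lambda(x)=\lambda(\{x\}),$$
$$\lambda(e)=\min\{\lambda(u)+c(u\to v),\ \lambda(v)+c(v\to u)\},\qquad \alpha(e,u)=\lambda(e)-\lambda(u).$$

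**Step 3: marks and switches.** Mark all spare edges and no double edge. Independently on every proper cycle, mark a uniformly chosen subset of odd size.

A *pattern* switches each end on or off. An edge is *consistent* if it is marked and its ends have equal states, or if it is unmarked and they have different states. For a cluster $S$ and $x\in S$, the procedure Expand$(S,x)$ does nothing if $|S|=1$. Otherwise let $K$ be the child containing $x$.

- Set the ends on the cycle of $S$ so that its edges are consistent, its ends in $K$ are off, and exactly one of its ends in every other child is on.
- Call Expand$(K,x)$. For every other child $K'$, call Expand$(K',z)$, where $z$ carries the end switched on in $K'$.

Let $o^x$ be the pattern produced by Expand$(V,x)$, with all spare edges off. The algorithm computes $o^r$.

**Step 4: weights.** Choose a uniformly random Eulerian set $F_0$. In the planar case this is the cut defined by a uniformly random node set of $G$. For $e=uv$ put
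$$g_e=\pm\alpha(e,u)\pm\alpha(e,v),$$
with a plus sign at an end that is off in $o^r$ and a minus sign at one that is on. Set $w_e=-g_e$ for $e\in F_0$ and $w_e=g_e$ otherwise. Output $w$ and $F_0$.

### 3.1 Example

Let $G$ be a triangle. Its dual has two nodes $r,v$ and parallel edges $e_1,e_2,e_3$. Take all radii equal to $10$, and costs $2,5,9$ from $r$ to $v$. The reverse costs are $8,5,1$.

Node $r$ selects $e_1$ and node $v$ selects $e_3$, so $\lambda(r)=-2$ and $\lambda(v)=-1$. The depths at $(r,v)$ are $(2,1)$ on $e_1$ and $e_3$, and $(5,4)$ on the spare edge $e_2$.

If $e_1$ is marked, only $(e_3,v)$ is on, and $g=(3,9,1)$. The choice $F_0=\{e_1,e_2\}$ gives $w=(-3,-9,1)$. The minimum cut is indeed $F_0$, of weight $-12$. The best $v$-join has weight $-11$, and the difference equals $\lambda(v)-\lambda(r)$.

## 4 Correctness of the Algorithm

We show that $F_0$ is optimum, then that $w$ has the prescribed law, and finally we identify the walls. The radii are fixed throughout this section.

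The amounts subtracted when $S$ selects depend only on edges inside $S$. Hence, outside finitely many hyperplanes, no selection is tied and every $y_S$ is positive. Likewise, the two terms defining $\lambda(e)$ differ for each spare edge. We discard the exceptional costs.

Let $S(e)$ be the smallest cluster containing both nodes of $e=uv$. The selection rule gives
$$c(u\to v)\ \ge\ \alpha(e,u)\ \ge\ \lambda(S(e))-\lambda(u)=\sum_{K\ni u,\ K\not\ni v}y_K. \tag{1}$$
The second inequality is an equality exactly when $e$ is not spare. Both are equalities exactly when $u\to v$ is selected. Moreover,
$$\alpha(e,u)+\alpha(e,v)\le R_e, \tag{2}$$
with equality exactly for double edges.

Put $Y=\sum_{S\ne V}y_S$. An arborescence rooted at $x$ leaves every cluster not containing $x$. By (1) it costs at least $Y+\lambda(x)$. The usual expansion attains this bound, uniquely. Working downwards, it keeps in each cluster all selected arcs of the cycle except the one leaving the child that contains $x$ or the exit node of the cluster. Thus
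$$\mathrm{arb}(x)=Y+\lambda(x). \tag{3}$$

### 4.1 Optimality

If a cluster has $k$ children, the number of unmarked edges on its cycle is congruent to $k-1$ modulo $2$. This also holds for a double edge.

Now follow a proper cycle in Expand, starting with an end in $K$ that is off. The state changes at every unmarked edge and at each of the $k-1$ other children. It therefore arrives back at $K$ as off. The case of a double edge is immediate, so Expand is well defined. By induction, $o^x$ has exactly one end switched on that leaves a cluster $S$ if $x\notin S$, and none if $x\in S$.

The *cost* of a pattern is the sum of the depths of the ends that are on. Its *defects* are the inconsistent edges and the nodes at which an even number of ends are on. We claim that
$$\text{a pattern whose only defect is the node or edge }\xi\text{ costs at least }Y+\lambda(\xi). \tag{4}$$

Summing the congruences above shows that the number of unmarked edges inside a cluster $S$ is congruent to $|S|-1$. Suppose that $\xi$ does not lie inside $S$. The number of ends switched on at nodes of $S$ is then congruent to $|S|$, while the edges inside $S$ contribute a number congruent to $|S|-1$. So some end that is on leaves $S$.

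By (1), the cost is at least the sum of $y_S$ over all such $S$. This sum is $Y+\lambda(\xi)$ unless $\xi$ is a spare edge. An inconsistent spare edge has one end on, whose slack in (1) supplies the missing amount $\lambda(\xi)-\lambda(S(\xi))$. This proves (4). The pattern $o^x$ attains the bound for $\xi=x$.

For $F\subseteq E$, obtain $o(F)$ from $o^r$ by switching both ends of every edge in $F\triangle F_0$. This is a bijection onto the patterns in which all edges are consistent. The defects of $o(F)$ are $\{r\}\triangle\partial F$, and Step 4 gives
$$w(F)-w(F_0)=\mathrm{cost}(o(F))-\mathrm{cost}(o^r).$$
Hence $F_0$ is a minimum Eulerian set, $o^x$ corresponds to a minimum $x$-join, and
$$\mu(x)-\mu(r)=\lambda(x)-\lambda(r)=\mathrm{arb}(x)-\mathrm{arb}(r). \tag{5}$$

### 4.2 The distribution of the weights

A *class* is a proper cycle or a single spare edge. A proper cycle is oriented by its selected arcs, and a spare edge by the arc attaining $\lambda(e)$. A proper cycle with $k$ edges lowers the number of maximal clusters by $k-1$, and a double edge lowers it by one. The number of classes is therefore
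$$\nu=|E|-|V|+1 .$$

We first show that $w$ determines everything except the orientations. For $e=uv$, let $\Delta(e,u)$ be the absolute difference between the best $u$-join containing $e$ and the best one avoiding $e$. It is infinite if one of them does not exist. Then
$$2\alpha(e,u)=\min\{\Delta(e,u),\ R_e+\mu(v)-\mu(u)\}. \tag{6}$$

To see this, note that $(e,u)$ is off in $o^u$. In the pattern of a $u$-join that disagrees with $o^u$ on $e$, this end is on. Switching it off gives a bijection with the patterns whose only defect is $e$ and in which $(e,u)$ is off. By (4),
$$\Delta(e,u)\ge\alpha(e,u)+\lambda(e)-\lambda(u)=2\alpha(e,u).$$
Equality holds if one of those patterns attains (4).

- If $e$ is spare, take $o^v$ and switch on $(e,v)$.
- If $e$ is a cycle edge, expand towards $u$ until $S(e)$ is reached. On that cycle, make $e$ inconsistent and switch on one end in every child. The number of state changes around the cycle is again even, so there are two complementary solutions. Choose the one with $(e,u)$ off and continue with Expand.

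Thus $\Delta(e,u)=2\alpha(e,u)$ unless $e$ is double. By (2) and (5), the second term in (6) is at least $2\alpha(e,u)$, with equality for double edges. This proves (6).

Consequently $w$ determines all depths, and all levels up to a common constant. The clusters with more than one node are the nontrivial components of the graphs $\{e:\lambda(e)\le t\}$, $t\in\mathbb R$. The kinds of the edges follow from (1) and (2). An edge is marked exactly when $|w_e|$ is the sum of its two depths. If no weight vanishes, the signs of the weights determine $F_0$. Finally, the orientations and depths determine the costs. So a vector $w$ without zero entries has at most $2^\nu$ preimages, at most one for each choice of orientations.

Next fix the clusters, the selected arcs, the orientations, the marks and $F_0$. On the corresponding set of costs, the map to $w$ is affine. As coordinate of an edge use the cost of an arc attaining $\lambda(e)$. Group the edges into *blocks*: first the cycles of the clusters, in order of increasing cluster size, and then the individual spare edges. Level differences within a cluster depend only on the non-spare edges inside it. The map is therefore block triangular, with the following diagonal blocks.

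- For a double edge with coordinate $c$, we have $w_e=\pm(2c-R_e)$.
- For a spare edge, $w_e=\pm2c$ plus terms from earlier blocks.
- For a proper cycle with coordinates $c_1,\dots,c_k$ in cyclic order, $w_{e_i}=\varepsilon_ic_i+\varepsilon_i'c_{i+1}$ plus earlier terms. The signs $\varepsilon_i,\varepsilon'_i$ differ exactly on unmarked edges. The determinant is $\prod\varepsilon_i+(-1)^{k-1}\prod\varepsilon_i'=\pm2$.

If there are $N$ blocks, the Jacobian is $2^N$. The given marks have probability $2^{-(|E|-N)}$, and $F_0$ has probability $2^{-\nu}$. Each preimage thus contributes
$$2^{-\nu}\prod_{e}\frac1{2R_e}$$
to the density of $w$.

The density is therefore at most $\prod_e(2R_e)^{-1}$. By (2), it is supported on $\prod_e[-R_e,R_e]$. Since it integrates to one, it is the uniform density, and almost every $w$ has all $2^\nu$ preimages. In particular,
$$\text{given the radii and }w\text{, the orientations of the classes are independent fair coins.} \tag{7}$$

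### 4.3 Walls

A *route* from $x$ to $z$ in a cluster $S$ is defined recursively. It is trivial if $|S|=1$. If $x$ and $z$ lie in one child, it is a route in that child. Otherwise we choose a way around the cycle between their children, take its edges, and connect them by routes within the children passed. A proper cycle offers two ways and a double edge one.

A route is a simple path and meets each cluster in a subpath or not at all. At most one choice is made at each cycle. The route is *fair* if the choices are made by independent fair coins.

Compare Expand$(S,x)$ and Expand$(S,z)$. If $x,z$ lie in one child, the results differ only within that child. Otherwise they differ on the cycle along exactly one way between the two children. The first pattern starts this way off and ends it on. If the way has $l$ edges, of which $b$ are marked, then $(l-b)+(l-1)$ is odd, so $b$ is even.

By induction, the wall is the route that takes the way with an even number of marks at every proper cycle. Given the costs, this route is fair.

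The path from $x$ to $r$ in the optimum arborescence is the route that always follows the selected arcs. By (7), it is also fair, given the unoriented cycles and the levels. Averaging over the radii, we obtain the following theorem.

**Theorem 1.** *Let $H$ be a finite connected multigraph, and prescribe independent edge weights with symmetric unimodal densities. The algorithm outputs weights with exactly this law and a minimum-weight Eulerian set. Equation (5) holds for all $x$. For each fixed $x$, the pair*
$$\bigl(\mu(x)-\mu(r),\ F_r\triangle F_x\bigr)$$
*has the same law as the pair consisting of $\mathrm{arb}(x)-\mathrm{arb}(r)$ and the path from $x$ to $r$ in the minimum arborescence rooted at $r$.*

## 5 Running-Time Analysis

We count an arithmetic operation, a comparison, and the drawing of a radius or a uniform number as one step each.

Let $G$ be a simple connected plane graph with $n$ nodes. Its dual has size $O(n)$ and is built in linear time. Step 2 is the contraction phase of the arborescence algorithm and takes $O(n\log n)$ steps with mergeable heaps [23, 24]. There are $O(n)$ clusters. Levels, depths and marks then take linear time.

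To carry out Expand$(S,x)$, climb from $\{x\}$ to $S$, process each cycle met, and recurse into the other children. Every cycle is processed once. Step 4 is linear as well. Negating $w$ preserves its law and turns the minimum cut into a maximum cut. Hence we have the following result.

**Theorem 2.** *For a simple connected planar graph with $n$ nodes and independent weights with symmetric unimodal densities, an instance and its maximum cut can be sampled from their exact joint distribution in $O(n\log n)$ steps and $O(n)$ space.*

By (5), the same run gives the energies of the walls from one face to all other faces. Each wall takes $O(n)$ further steps to list.

## 6 Variants and Consequences

**Other surfaces.** Theorem 1 does not use planarity. Applied to the dual of a toroidal graph, it samples the extended ground state of [25], in which the energy is also minimized over periodic and antiperiodic boundary conditions.

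**Wall energies.** Property (7) compares the energy of a wall with a linear function of the weights.

**Theorem 3.** *Under the assumptions of Theorem 1, let the weights have finite variances $\sigma_e^2$. For every unit flow $\theta$ from $r$ to $x$,*
$$\mathbb E\,(\mu(x)-\mu(r))^2\le\sum_e\sigma_e^2\theta_e^2 .$$

*Proof.* Give each edge a reference direction $u\to v$ and put $W_e=c(u\to v)-c(v\to u)$. These variables are independent and distributed as the weights. By the definition of $\lambda(e)$,
$$W_e=\lambda(v)-\lambda(u)\pm\bigl(R_e-\alpha(e,u)-\alpha(e,v)\bigr).$$
The last term vanishes on double edges. Elsewhere its sign is the orientation of the class of $e$. By (5) and (7),
$$\mu(x)-\mu(r)=\mathbb E\Bigl[\sum_e\theta_eW_e\ \Big|\ w,R\Bigr],$$
and Jensen's inequality finishes the proof. □

The first application concerns the $s$-$t$ cuts considered in [4].

**Corollary 1.** *Let $s,t$ lie on a common face of a connected plane graph with weights as in Theorem 3. Let $D$ be the weight difference between the best cut separating $s$ and $t$ and the best cut not separating them. Then $\mathbb ED^2$ is at most the effective conductance between $s$ and $t$ for edge conductances $\sigma_e^2$.*

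*Proof.* Insert an edge $st$, which splits the face into faces $r$ and $x$, and delete its dual edge. The two families of cuts become the $x$-joins and the Eulerian sets. For any node function $f$ with $f(s)=0$ and $f(t)=1$, its differences along the edges define a unit flow between $r$ and $x$ in this dual graph. Apply Theorem 3 and minimize over $f$. □

Let $G_L$ be the product of a cycle and a path, each with $L$ nodes. This is the $L\times L$ grid that is periodic in one direction and free in the other. Let $a,b$ be its two end faces and take $r=a$. Its *domain wall* is $P_L=F_a\triangle F_b$.

**Corollary 2.** *Let the couplings on $G_L$ be independent, with symmetric unimodal densities of variance $\sigma^2$. The difference between the antiperiodic and periodic ground-state energies has second moment at most $4\sigma^2$.*

*Proof.* Send flow $1/L$ along each of the $L$ straight dual paths from $a$ to $b$. Each has $L$ edges. □

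## 7 Domain Walls in Grid Graphs

In this section $H$ is the dual of $G_L$. The weights are independent with a common symmetric log-concave density.

Write $B(z,\rho)$ for the box of radius $\rho$ about $z$ in the maximum norm. We only use boxes which, together with their neighbouring nodes, form a piece of $\mathbb Z^2$ avoiding $a$ and $b$. An *annulus* is a set $B(z,2\rho)\setminus B(z,\rho)$ with integer $\rho$, and $B(z,\rho)$ is its *hole*. A *$*$-path* may also take diagonal steps.

We find a local structure that occurs with positive probability at every scale, and show that each occurrence halves the chance that the wall passes through a given place.

### 7.1 Funnels

For $A\subsetneq V$, the *blobs* of $A$ are the maximal clusters contained in $A$. They partition $A$. Since the contractions within $A$ can be performed first, the blobs and their selected arcs depend only on edges incident with $A$.

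Write $K^+$ for the parent of a cluster $K$. Suppose that $K,K'$ are disjoint clusters and that the arc selected by $K$ ends in $K'$. Then $K'$ meets the child of $K^+$ that follows $K$ on the cycle. It cannot properly contain that child, since it would then contain $K$. Hence
$$K'\text{ lies in the child following }K,\quad\text{and}\quad (K')^+\subseteq K^+ . \tag{8}$$

If the selected arcs of some blobs formed a cycle, (8) would make these blobs all the children of one cluster, contrary to maximality. So they form trees, each directed towards a *tip* blob whose arc leaves $A$. The union of the blobs of one tree is a *funnel* of $A$.

The *trace* of a node $x$ performs contractions in the following order. It keeps a sequence of clusters, initially just $\{x\}$, and looks at the arc selected by the last one. If the head is a new node, that node is visited and appended. Otherwise the resulting cycle is contracted.

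The visited set is connected. Until the trace leaves $A$, all visited nodes lie in one funnel of $A$. It leaves by the arc of the tip of that funnel.

We say that $x$ *drains to $X$ in $B$* if its trace visits $X$ before visiting a node outside $B$. This is monotone in $X$ and in $B$. For $x\in B\setminus X$ it depends only on the funnel of $B\setminus X$ containing $x$. Therefore a trace drains to $X$ in $B$ if, before leaving $B$, it meets the part of another such trace that precedes the arrival at $X$.

**Lemma 1.** *Start with a fixed set $X_0$ and run finitely many traces in succession. Stop each at the latest when it reaches $X_0$ or an earlier trace. Starting points and stopping rules may depend on the arcs selected so far. Let $X$ consist of $X_0$ and all visited nodes. Conditionally on this exploration, the costs can be coupled with unconditioned costs $c'$ so that, for every $B$, each node that drains to $X$ in $B$ for $c'$ also does so for $c$.*

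*Proof.* Condition also on the costs of all edges inside $X$. Edges disjoint from $X$ remain unconditioned. An edge $uv$ with $u\in X$ and $v\notin X$ has not been selected. The only information about it is a bound $c(u\to v)>s$, and these edges remain independent.

Let $\tau(t)=\mathbb P(|w_e|>t)$. By Step 1, for $s,t\ge0$,
$$\mathbb P\bigl(c(u\to v)>s,\ c(v\to u)>t\bigr)=\mathbb E\bigl(1-(s+t)/R_e\bigr)^+=\tau(s+t).$$
The function $\tau$ is log-concave with $\tau(0)=1$, so $\tau(s+t)\le\tau(s)\tau(t)$. We can thus arrange that $c=c'$ on edges disjoint from $X$ and $c\le c'$ on arcs entering $X$. The two traces of a node then agree until the one for $c$ enters $X$. □

**Lemma 2.** *Let $\Gamma\subseteq B(p,\ell)$ be a fixed path from $p$ to a side of this box, and let $x\in B(p,\ell)$. With probability at least $8^{-5}$, the node $x$ drains to $\Gamma$ in $B(p,11\ell)$.*

*Proof.* First suppose that a fixed connected set $X\subseteq B(y,\rho)$ meets an axis-parallel line through $y$ and a diagonal line through $y$. Fold the plane onto one of the eight sectors at $y$. The image of $X$ joins the two sides of the sector. So every path from $y$ out of the box meets one of the eight images of $X$ under the lattice symmetries fixing $y$. By symmetry, $y$ drains to $X$ in $B(y,\rho)$ with probability at least $1/8$.

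Now run traces from the two corners of the side reached by $\Gamma$, then from the other two corners, and finally from $x$. Stop each at the set built so far. Every corner lies on a diagonal through $p$. Each also shares an axis-parallel line with the end of $\Gamma$ or with an earlier corner. Once all corners are attached, both kinds of lines through $x$ meet the set.

If the set lies in $B(p,(2i-1)\ell)$ before step $i$, apply the first paragraph with $\rho=2i\ell$. By Lemma 1 the step succeeds with conditional probability at least $1/8$, and the set then lies in $B(p,(2i+1)\ell)$. Five successes imply the claim. □

Call an annulus *good* if one of its funnels meets every path from the hole to the outside.

**Lemma 3.** *There are constants $\rho_0$ and $\kappa>0$ such that every annulus with $\rho\ge\rho_0$ is good with probability at least $\kappa$.*

*Proof.* Put $\ell=\lfloor\rho/1000\rfloor$ and measure coordinates from the centre in units of $\ell$. Consider the contour that goes down from $(-100,1750)$ to $(-100,1250)$, then the long way around the square of radius $1250$ to $(100,1250)$, and then up to $(100,1750)$. Let $x_0,\dots,x_N$ be its points at spacing $\ell$. The number $N$ is an absolute constant.

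Run the trace of $x_0$ until it reaches distance $2\ell$. Then run the traces of $x_1,x_2,\dots$ in turn, stopping each at the set already visited. After $i$ successful steps, that set contains a path from $x_i$ to a side of $B(x_i,\ell)$. By Lemmas 1 and 2, $x_{i+1}$ drains to it in $B(x_i,11\ell)$ with conditional probability at least $8^{-5}$.

With probability at least $8^{-5N}$ we obtain a connected set $X$ that contains $x_0$ and $x_N$ and lies within $12\ell$ of the contour. It is contained in one funnel of the annulus. It includes two disjoint vertical crossings $\Gamma_1,\Gamma_2$ of the square $Q$ of radius $200$ about $(0,1500)$. These are joined in $X$ around the hole.

It remains to close the gap between them. For unconditioned costs, call a node of $Q$ *red* if it drains to $\Gamma_1\cup\Gamma_2$ in $Q$, or if it can be joined to the left or right side of $Q$ within $Q\setminus(\Gamma_1\cup\Gamma_2)$. Define *blue* in the same way after reflecting the crossings and the sides in a diagonal of $Q$.

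A trace leaves $Q$ through some side, so every node has a colour. By planar duality, there is a red horizontal $*$-crossing or a blue vertical $*$-crossing. These events have equal probability, so each has probability at least $1/2$.

A red crossing contains a $*$-path from $\Gamma_1$ to $\Gamma_2$ that runs between them. All its nodes drain to $\Gamma_1\cup\Gamma_2$ in $Q$. By Lemma 1, with conditional probability at least $1/2$ there is such a $*$-path whose nodes drain to $X$ in $Q$ for the actual costs. Together with $X$ it contains a $*$-circuit around the hole, lying in one funnel. We may take $\kappa=8^{-5N}/2$. □

### 7.2 Passing a funnel

A path *respects* a set if it meets it in a single subpath or not at all.

Fix pairwise disjoint sets $A_1,\dots,A_k\subsetneq V$, and call a cluster a blob if it is a blob of one of them. Construct a route $P$ from $a$ to $b$ by the following rule. Whenever a way between two children has to be chosen:

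- if exactly one of the two is a blob, follow the selected arcs from the blob to the other child;
- otherwise use a new fair coin.

Being a blob does not depend on orientations. By (7), the route is fair given the unoriented cycles. So $P$ has the law of $P_L$.

**Lemma 4.** *Condition on all costs and choose $h$ distinct funnels of the sets $A_1,\dots,A_k$. The probability that $P$ respects none of them is at most $2^{-h}$.*

*Proof.* Consider one funnel $\Phi$ with tip $S_0$, and let $S_0\subset S_1\subset\dots\subset V$ be the clusters containing $S_0$. By (8), every other blob of $\Phi$ is a child of some $S_t$.

List the children of $S_t$ in the direction of the selected arcs as $K_0=S_{t-1},K_1,\dots,K_m$. By (8) again, those among $K_1,\dots,K_m$ that meet $\Phi$ form a final segment $K_s,\dots,K_m$. We put $s=m+1$ if it is empty. These children are blobs of $\Phi$, and their selected arcs end in $\Phi$.

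Follow the construction of $P$ down the chain. We track the following property of $S_t$:

> $P$ meets $S_t$, and each of the two parts of $P$ that lead from an endpoint to the first node in $S_t$ stays in $\Phi$ once it has entered $\Phi$.

It holds for $V$. If it holds for $S_0$, then $P$ respects $\Phi$. Suppose that it holds for $S_t$ with $t\ge1$, and let the ends of $P\cap S_t$ lie in $K_i$ and $K_j$ with $i\le j$.

*Case $i=j$.* If $i=0$, the property passes to $S_{t-1}$. Otherwise $P\cap S_t$ lies entirely inside or entirely outside $\Phi$, and $P$ respects $\Phi$.

*Case $i=0<j$.* The way $K_j,\dots,K_m,K_0$ preserves the property. So does the other way if $j<s$. If $j\ge s$ and $t\ge2$, then $K_j$ is a blob and $K_0$ is not, so the rule takes the first way. If $j\ge s$ and $t=1$, both children are blobs of $\Phi$, and the first way ensures that $P$ respects $\Phi$.

*Case $0<i<j$.* The way $K_i,\dots,K_j$ avoids $S_{t-1}$ and ensures that $P$ respects $\Phi$. The way through $K_0$ preserves the property if $i<s$. If $i\ge s$, both children are blobs of $\Phi$.

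Thus $P$ can fail to respect $\Phi$ only if a choice is made between two blobs of $\Phi$. The first such choice uses a new coin, and one of its outcomes ensures that $P$ respects $\Phi$. Different funnels use different coins. Revealing the coins from the top down, all $h$ first choices are made and turn out unfavourably with probability at most $2^{-h}$. □

If $P$ visits the hole of a good annulus, it meets the separating funnel before and after the visit, and so does not respect it. Disjoint annuli that are not joined by an edge are good independently. Lemmas 3 and 4 therefore give the following estimate, with $q=1-\kappa/2<1$.

**Theorem 4.** *Let the weights on $G_L$ be independent with a common symmetric log-concave density. Consider $k$ annuli with inner radii at least $\rho_0$, pairwise disjoint and not joined by an edge. They may be nested and of different sizes. Then $P_L$ visits all their holes with probability at most $q^k$.*

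### 7.3 The length of the wall

**Theorem 5.** *There are absolute constants $\delta>0$ and $C$ with the following property. If the weights on $G_L$ are independent with a common symmetric log-concave density, then $\mathbb E|P_L|\le CL^{2-2\delta}$ and*
$$\mathbb P\bigl(L^{1+\delta}\le|P_L|\le L^{2-\delta}\bigr)\longrightarrow1\qquad(L\to\infty).$$

*Proof. Upper bound.* Let $z$ be at distance $t$ from $\{a,b\}$. Around $z$ we can place $\log_3t-O(1)$ annuli with inner radii $3^j\rho_0$. Theorem 4 gives $\mathbb P(z\in P_L)=O(t^{-\gamma})$ for an absolute $\gamma\in(0,1)$. Summing over $z$ yields $\mathbb E|P_L|=O(L^{2-\gamma})$. Markov's inequality gives the upper bound for every $\delta\le\gamma/2$.

*Lower bound.* We follow the method of [21]. Distances are now Euclidean. Let $M$ be a large perfect square and put $s_j=M^j$. Let $m$ be maximal with $s_m\le L/20$.

A *$j$-segment* is a subpath of $P_L$ that stops when it first reaches distance at least $s_j$ from its start. Begin with the $m$-segment starting at the first visit of $P_L$ to the middle row. For $j\ge2$, split each $j$-segment into as many successive $(j-1)$-segments as possible and discard the remainder. This defines a tree whose leaves are edge-disjoint $1$-segments.

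Suppose that a $j$-segment from $x$ to $y$ has $N$ children. Then $s_j\le(N+1)(s_{j-1}+1)$, so $N\ge M-2$. Moreover, each of its nodes $z$ satisfies
$$|x-z|+|z-y|\le(N+3)(s_{j-1}+1).$$

Put $h_j=3\sqrt M\,s_{j-1}$. Call the segment *straight* if it stays within $h_j$ of the line through $x$ and $y$. Otherwise some node $z$ has
$$|x-z|+|z-y|\ge\sqrt{s_j^2+4h_j^2}\ge(M+17)s_{j-1},$$
and hence $N\ge M+12$.

We claim that, with probability tending to one, no branch of the tree is straight at more than half of the levels $2,\dots,m$.

Describe a branch by the starting node of the root, the set of straight levels, and the endpoints of each of its $j$-segments rounded to a grid of spacing $s_{j-1}$. Successive segments are nested, so there are at most $M^{C_1m}$ descriptions, with $C_1$ absolute.

A straight $j$-segment passes within $h_j+s_{j-1}+1$ of every point of its rounded chord. Choose points at spacing $20h_j$ on this chord and round them to nodes. About each, take the annulus of inner radius $2h_j$. These annuli are disjoint and nonadjacent, and the wall visits every hole.

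All annuli of lower levels lie within $2s_{j-1}$ of the rounded start of the next segment. At most one annulus of level $j$ meets or touches that ball, and we discard it. For large $M$, at least $\sqrt M/70$ annuli remain at each straight level. They are determined by the description.

By Theorem 4, the claim fails with probability at most
$$M^{C_1m}\,q^{\sqrt M(m-1)/140}.$$
For a sufficiently large fixed $M$, this tends to zero as $L\to\infty$.

Assume now that the claim holds, and descend the tree by choosing children uniformly. Every leaf is reached with probability at most
$$\bigl((M-2)(M+12)\bigr)^{-(m-1)/2}.$$
The number of leaves is at least the reciprocal. Since $(M-2)(M+12)>M^2$ and $L<20M^{m+1}$, it exceeds $L^{1+\delta}$ for some fixed $\delta>0$ and all large $L$. □

## 8 Conclusion

For independent weights with symmetric unimodal densities, solved planar MAX-CUT instances can be generated by one arborescence computation, and domain walls have the law of arborescence paths. For a common symmetric log-concave density, in particular for Gaussian weights, this shows that the length of the wall across a cylindrical grid grows with exponents bounded away from one and two.

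The value of $\delta$ given by the proof is very small. We do not prove that a single length exponent exists, nor that the wall energy decays like a power of $L$. Theorem 1 turns both into questions about random arborescences.
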